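\documentclass{article}
\usepackage[a4paper,total={6in,8in}]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\ind}[1]{\mathbb I\{#1\}}
\newcommand{\one}{\mathbb I}
\newcommand{\ip}[1]{\langle #1\rangle}
\newcommand{\e}{\varepsilon}
\newcommand{\cB}{\mathcal B}
\newcommand{\cC}{\mathcal C}
\newcommand{\cD}{\mathcal D}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\tO}{\widetilde O}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}

\title{Repeated Pricing Against a Smoothed Adversary:\\ A Gap Theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the repeated games in which a learner posts prices, an adaptive $\sigma$-smooth adversary generates valuations, and the feedback is a function of the relative order of prices and valuations. The reward can be any piecewise smooth function and need not be observed. We prove that the minimax regret of every such game is either linear or at most $T^{4/5}$ up to logarithmic factors, for any fixed number of agents and prices. An observability condition determines which case occurs. The hardest learnable games have regret $T^{2/3}$ with no prices, $T^{3/4}$ with one price, and $T^{4/5}$ with two or more. The last rate is attained by a simple problem: selling an item to whichever of two buyers values it more. The bound improves to $T^{3/4}$ when reward differences have bounded unbiased estimators, as happens for the gain from trade in two-sided markets of any size. The main technical step is a structure theorem for the functions that can be learned from comparisons.
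\end{abstract}

\section{Introduction}

A platform that posts prices learns about its users by seeing which offers they accept. Whether this suffices to optimize a given objective has been decided one market at a time: for dynamic pricing \cite{KL03}, bilateral trade \cite{CCCFL21,AFF22}, first-price auctions \cite{CCCFL24}, and fair trade \cite{BCCC24}, among others.

For games with finitely many actions and outcomes there is a general answer. The minimax regret is either linear or $O(T^{2/3})$, depending on whether the reward differences between relevant actions can be recovered from the feedback \cite{PS01,CLS06,BFPRS14}. Cesa-Bianchi, Cesari, Colomboni, Fusco, and Leonardi \cite{source} showed that markets escape this dichotomy: bilateral trade against a smoothed adversary has regret of order $T^{3/4}$. They asked for a unified way to analyze online problems in digital markets. It is not clear that any dichotomy should survive, since games with infinitely many outcomes attain every exponent between $1/2$ and $1$ \cite{L22}. We show that one does survive when the feedback comes from comparisons.

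Fix a number $n\ge1$ of valuations and a number $m\ge0$ of prices. An action is a pair $a=(j,p)$, where $j$ is one of finitely many \emph{modes} and $0\le p_1\le\dots\le p_m\le1$. The mode can specify who is offered which price and which mechanism is run. A constraint on the order of the prices, such as budget balance, simply removes some modes.

Let $D_k$ be the set of nondecreasing tuples in $[0,1)^k$. We write a valuation vector $v\in[0,1]^n$ as $(\pi,x)$, where $\pi$ is the permutation that sorts $v$ and $x\in D_n$ is the sorted vector. Up to null sets, this identifies the cube with the set $\Omega$ of all pairs $(\pi,x)$. The \emph{rank} of a price $y$ is $\rho_x(y)=|\{i:x_i<y\}|$. The \emph{order type} of a round is $(\pi,\rho_x(p_1),\dots,\rho_x(p_m))$.

We call $\varphi\colon D_k\to\R$ an \emph{orthant mixture of weight at most $B$} if $\varphi(u)=\int\ind{u\ge w}\,d\lambda(w)$ for a signed measure $\lambda$ on $[0,1]^k$ of total variation at most $B$. Inequalities between vectors are coordinatewise. A function $f$ on $\Omega$ is such a mixture if every $f(\pi,\cdot)$ is.

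\begin{definition}
A \emph{comparison game} has a finite set of signals and rewards $r_a\colon\Omega\to[0,1]$ such that, for some constant $C_0$:
\begin{itemize}
\item[(F)] the probability $h_{a,z}(\pi,x)$ that action $a=(j,p)$ produces signal $z$ depends only on $j$, $z$, and the order type;
\item[(R1)] $\|r_{(j,p)}-r_{(j,p')}\|_1\le C_0\|p-p'\|_\infty$ for all $j,p,p'$;
\item[(R2)] every $r_a$ is an orthant mixture of weight at most $C_0$.
\end{itemize}
\end{definition}

Conditions (R1) and (R2) hold whenever, for each mode and order type, the reward is a smooth function of prices and valuations (Lemma~\ref{l:smooth}). This covers revenue, welfare, gain from trade, and trading volume. Feedback that reveals some valuations exactly is handled in Section~\ref{s:scope}.

Fix $\sigma\in(0,1)$ and let $\cD$ be the set of probability densities on the cube that are bounded by $1/\sigma$. These are the $\sigma$-smooth distributions of \cite{HRS21}. The learner knows the game, $\sigma$, and the horizon $T$.

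\begin{center}
\fbox{\parbox{0.92\textwidth}{\textbf{Learning protocol.} In each round $t=1,\dots,T$:
\begin{enumerate}
\item The adversary, knowing the past, picks $\mu_t\in\cD$, and $V_t$ is drawn from $\mu_t$.
\item The learner, without seeing $\mu_t$ or $V_t$, picks an action $A_t$.
\item The learner earns $r_{A_t}(V_t)$ and sees only a signal $Z_t$, equal to $z$ with probability $h_{A_t,z}(V_t)$.
\end{enumerate}}}
\end{center}

The regret is $\max_a\E\sum_{t\le T}\bigl(r_a(V_t)-r_{A_t}(V_t)\bigr)$. The minimax regret $R_T^\star$ is its infimum over learners of its supremum over adversaries. We write $\ip{\mu,f}=\int\mu f$ and $\OPT(\mu)=\max_a\ip{\mu,r_a}$. Constants denoted by $C$ or hidden in $O(\cdot)$ depend only on the game, and $\tO(\cdot)$ also hides powers of $\log T$.

\begin{definition}
An action $a$ is \emph{essential} if there is a density $\mu$, bounded away from $0$ and from $1/\sigma$, such that $a$ is optimal for $\mu$ and every other action optimal for $\mu$ has the same reward function as $a$ almost everywhere. Let $W$ be the closure in $L^1$ of the linear span of the functions $h_{a,z}$. The game is \emph{observable} (at smoothness $\sigma$) if $r_a-r_b\in W$ for all essential $a,b$.
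\end{definition}

\subsection{Overview of results}

\begin{theorem}[Gap theorem]\label{t:main}
Consider any comparison game and any $\sigma\in(0,1)$, and let $d=\min\{m,2\}$.
\begin{enumerate}
\item If the game is not observable, then $R_T^\star\ge cT$ for some $c>0$ and all $T$, even against i.i.d.\ adversaries.
\item If the game is observable, then for all $T\ge2$, against adaptive adversaries,
\[
R_T^\star\le C\,\sigma^{-\frac d{d+3}}\;T^{\frac{d+2}{d+3}}\,(\log T)^C .
\]
\end{enumerate}
\end{theorem}

In particular, no comparison game has a regret exponent strictly between $4/5$ and $1$. Table~\ref{tab} shows that the exponent of $T$ is sharp for every $m$.

\begin{table}[ht]
\centering
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{|l|c|l|}\hline
Observable games with & Upper bound & Exponent attained by\\\hline
no prices & $O(T^{2/3})$ & finite games \cite{CLS06}\\
one price & $\tO(T^{3/4})$ & Proposition~\ref{p:one}\\
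two or more prices & $\tO(T^{4/5})$ & Theorem~\ref{t:lower}\\
bounded unbiased estimators, any $m$ & $\tO(T^{3/4})$ & bilateral trade \cite{source}\\\hline
\end{tabular}
\caption{The slowest rates of learnable comparison games.}\label{tab}
\end{table}

\begin{itemize}
\item The best-choice problem with two buyers has regret $\widetilde\Theta(\min\{T,\sigma^{-2/5}T^{4/5}\})$ (Theorem~\ref{t:lower}). So for $m\ge2$ the dependence on $\sigma$ is sharp too, and $T^{3/4}$ is not the slowest rate for posted prices.
\item Membership in $W$ is a pointwise condition in finitely many finite-dimensional spaces, which are read off the feedback rule (Theorem~\ref{t:structure}).
\item Bounded unbiased estimators give regret $\tO(\sigma^{-1/4}T^{3/4})$ with any number of prices (Theorem~\ref{t:exact}). This extends the upper bound of \cite{source} to two-sided markets of any size (Corollary~\ref{c:market}).
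\item The gap depends on the structure of the game. If the reward may depend on a threshold on the \emph{sum} of the valuations, learnable games have exponents arbitrarily close to $1$ (Proposition~\ref{p:sum}).
\end{itemize}

Estimating all signal probabilities to accuracy $\delta$ on a $\delta$-grid takes $\delta^{-(m+2)}$ rounds, which suggests the exponent $\frac{m+2}{m+3}$. This guess is correct for $m=0,1,2$, after which the exponent stops growing.

\subsection{Technical challenges and our techniques}

\paragraph{From identifiability to a rate.} Observability says that a reward difference is a limit of combinations of signal functions. It says nothing about the size of the coefficients, which determines the variance of the estimates. In a finite game the coefficients are automatically bounded. Here they can diverge, and the problem is to bound how fast they do in an arbitrary game.

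\paragraph{The feedback structure.} Taking differences in the prices shows that every feedback rule amounts to finitely many families of box queries. We prove that a reward difference in $W$ is a bounded mixture of \emph{orthant} queries from the same families. The obstacle is that smooth distributions never produce ties, while the algebraic identity we need evaluates functions at tied points. We overcome it by replacing each tie with a signed measure on strictly increasing tuples whose marginals all agree.

\paragraph{Near-ties.} Orthants cost more than boxes because they reach the diagonals, where the valuations are too close for prices to separate them. We approximate all orthants to accuracy $\delta$ using one dictionary of about $1/\delta$ boxes, in every dimension. This gives $T^{4/5}$. The lower bound exploits the same effect: a mass $\delta$ of near-ties can determine the best action while changing the signal probabilities by only $\delta^2$.

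\subsection{Additional related works}

Finite games are classified in \cite{BFPRS14}, and linear games with finitely many actions in \cite{KLK23}, where the case of continuous actions is left open. The information ratio \cite{L22} and the decision-estimation coefficient \cite{FRSS22} relate regret to a variational quantity, which must still be evaluated for each game. The first of these was suggested in \cite{source} as a possible unifying tool. We take a different route.

The closest result for many agents is by Castiglioni, Lunghi, and Marchesi \cite{CLM26a}. They learn a multivariate distribution function from one-bit queries at a cost whose exponent does not depend on the dimension. They deduce $\tO(T^{3/4})$ regret for i.i.d.\ valuations, without smoothness, when the reward is a known Lipschitz function times the observed bit. For bilateral profit they improve this to $\tO(T^{2/3})$ \cite{CLM26b}. We allow arbitrary comparison feedback, unobserved rewards, and adaptive smooth adversaries.

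Several of our tools are borrowed. Keeping only the dyadic boxes of large volume is the sparse-grid idea \cite{S63}, and an adaptive version of it drives \cite{CLM26a}. Our algorithm is forced exploration with exponential weights, as in \cite{CLS06} and Blind-Exp3 \cite{source}. The estimator in Corollary~\ref{c:market} extends the one in \cite{CCCFL21,AFF22}. Lemma~\ref{l:inversion} is a concrete form of the Dold--Kan decomposition \cite{W94}. Spaces of functions on ordered tuples that are invariant under monotone maps have been studied algebraically in \cite{BKM21,HSS22}.

\section{Warm-up: observability is necessary}

We first check that the model covers the usual rewards. We then prove the first part of Theorem~\ref{t:main}.

\begin{lemma}\label{l:smooth}
Suppose that, for each mode and order type, the reward is the restriction of a smooth function of $(p,x)\in\R^{m+n}$. Then (R1) and (R2) hold.
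\end{lemma}
\begin{proof}
The order types under $p$ and $p'$ differ on a set of measure at most $nm\|p-p'\|_\infty$, which gives (R1). For a smooth $F$, the fundamental theorem of calculus gives
\[
F(x)=\sum_{S\subseteq[n]}\int_{[0,1]^S}F^{(S)}(w_S,0)\,\ind{x_S\ge w_S}\,dw_S,
\]
where $F^{(S)}$ is the mixed derivative in the variables of $S$. Also $\ind{\rho_x(y)=s}=\ind{x_{s+1}\ge y}-\ind{x_s\ge y}$, where the first term is $1$ if $s=n$ and the second is $0$ if $s=0$. A product of orthant indicators is an orthant indicator, so (R2) follows.
\end{proof}

\subsection{Essential actions}

\begin{lemma}\label{l:essential}
For every $\delta\in(0,1)$ there is a set $G$ of $O(\delta^{-m})$ essential actions such that
\begin{equation}\label{e:net}
\max_{a\in G}\ip{\mu,r_a}\ge\OPT(\mu)-\delta/\sigma\qquad\text{for all }\mu\in\cD.
\end{equation}
\end{lemma}
\begin{proof}
Let $E$ be the space of continuous functions on the cube with integral zero, under the supremum norm. By Mazur's theorem \cite{P93}, a continuous convex function on a separable Banach space is G\^ateaux differentiable on a dense set. Apply this to $e\mapsto\OPT(1+e)$ on $E$.

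At a point of differentiability, every optimal action $a$ gives the same derivative $\ip{\cdot,r_a}$ on $E$. So the rewards of two optimal actions differ almost everywhere by a constant, and this constant is zero because both are optimal. The continuous densities with values in $(0,1/\sigma)$ form an open subset of $1+E$ and are $L^1$-dense in $\cD$. Hence the supremum of $\ip{\mu,r_a}$ over essential $a$ equals $\OPT(\mu)$ on an $L^1$-dense subset of $\cD$, and by continuity on all of $\cD$.

By (R1), the essential actions contain a set $G$ of size $O(\delta^{-m})$ that is a $\delta$-net for the distance $\|r_a-r_b\|_1$. Since $\mu\le1/\sigma$, this set satisfies \eqref{e:net}.
\end{proof}

\subsection{Linear regret without observability}

\begin{theorem}\label{t:linear}
If the game is not observable, there are $\mu^+,\mu^-\in\cD$ that give the same signal law under every action and have no common optimal action. Consequently $R_T^\star\ge cT$ for some $c>0$.
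\end{theorem}
\begin{proof}
Let $a,b$ be essential, witnessed by $\mu_0,\mu_1$, with $r_a-r_b\notin W$. By the Hahn--Banach theorem, some bounded $g$ annihilates $W$ and has $\ip{g,r_a-r_b}\ne0$. Since $1=\sum_zh_{a,z}\in W$, we have $\int g=0$. Put $\mu_s=(1-s)\mu_0+s\mu_1$ and scale $g$ so that $\mu_s\pm g\in\cD$ for all $s\in[0,1]$. The densities $\mu_s+g$ and $\mu_s-g$ give the same signal laws.

Suppose that for every $s$ they have a common optimal action, with reward function $f_s$. This action is also optimal for $\mu_s$, so $f_0=r_a$ and $f_1=r_b$. Optimality for both densities gives $\ip{\mu_s,f_s-f_{s'}}\ge|\ip{g,f_s-f_{s'}}|$. Adding the same inequality with $s$ and $s'$ exchanged, we get
\[
2|\ip{g,f_{s'}-f_s}|\le(s'-s)\ip{\mu_1-\mu_0,\,f_{s'}-f_s}.
\]
Summing over consecutive multiples of $1/N$ yields $2|\ip{g,r_b-r_a}|\le\frac1N\ip{\mu_1-\mu_0,r_b-r_a}$. This is false for large $N$.

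So for some $s$ the densities $\mu^\pm=\mu_s\pm g$ have no common optimal action. The sum of the suboptimalities of an action under $\mu^+$ and $\mu^-$ is positive and, by (R1), continuous on the compact action set. It is therefore at least some $2c>0$. The learner's actions have the same law under the two i.i.d.\ adversaries, so one of them causes regret at least $cT$.
\end{proof}

\section{A $T^{4/5}$ lower bound: two buyers and two prices}

In the \emph{best-choice game}, two buyers have valuations $(x,y)$ and the learner picks $(p,q)\in[0,1]^2$. An item is offered to the first buyer at price $p$ and, if declined, to the second at price $q$. The reward is $1$ if the item goes to the buyer who values it more, and $0$ otherwise. This is the classical objective of Gilbert and Mosteller \cite{GM66}, with an unknown and correlated distribution. The learner sees both bits $\ind{x\ge p}$ and $\ind{y\ge q}$.

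This is a comparison game with $m=2$. It is observable, because the functions $\ind{x<p,\ y<q}$ span a dense subspace of $L^1$. Theorem~\ref{t:main} thus gives regret $\tO(\sigma^{-2/5}T^{4/5})$. The same argument works for any number of buyers, even if the learner sees only whether the item is sold.

\begin{theorem}\label{t:lower}
In the best-choice game, for all $\sigma\le\frac1{16}$ and all $T$, even against i.i.d.\ adversaries,
\[
R_T^\star\ge\tfrac1{64}\min\{T,\ \sigma^{-2/5}T^{4/5}\}.
\]
\end{theorem}
\begin{proof}
\emph{The two adversaries.} Let $\alpha=\frac1{16}\min\{1,(\sigma^2T)^{-1/5}\}$ and $\delta=4\alpha\sigma\le\frac18$. Under $\mu^\pm$, with probability $1-\alpha$, the valuations are uniform on the union of the squares
\begin{align*}
Q_1&=[0,\tfrac18]\times[\tfrac18,\tfrac14],&Q_2&=[0,\tfrac18]\times[\tfrac78,1],\\
Q_3&=[\tfrac78,1]\times[0,\tfrac18],&Q_4&=[\tfrac78,1]\times[\tfrac34,\tfrac78].
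\end{align*}
With probability $\alpha$ they are $(U,U\pm\delta\xi)$, where $U$ is uniform on $[\frac38,\frac58]$ and $\xi$ is independent and uniform on $[0,1]$. The density is at most $16$ on the squares and equals $4\alpha/\delta=1/\sigma$ on the strip, which is disjoint from them. So $\mu^\pm\in\cD$.

\emph{The rewards.} The action $(\frac34,0)$ earns $1$ almost surely under $\mu^+$, and $(\frac14,0)$ does so under $\mu^-$. Hence the regret in a round is the probability of reward $0$. Any action $(p,q)$ has regret at least $\alpha\Pr(U\ge p)$ under $\mu^+$ and at least $\alpha\Pr(U<p)$ under $\mu^-$. Call the action \emph{exploring} if $q\in(\frac14,\frac34)$. An exploring action earns nothing on $Q_1$, so its regret is at least $\frac18$.

\emph{The feedback.} Couple $\mu^+$ and $\mu^-$ by using the same point of the squares, or the same $(U,\xi)$. Almost surely the signals agree unless the action is exploring, the valuations come from the strip, and $|U-q|\le\delta$. So only exploring actions are informative, and for them each signal probability changes by at most $8\alpha\delta$.

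If the probability of a signal with $x<p$ changes, then $p>\frac38$, and $Q_1,Q_2$ give both such signals probability at least $\frac18$. If the probability of a signal with $x\ge p$ changes, then $p<\frac58$, and $Q_3,Q_4$ do the same. Bounding the KL divergence by the $\chi^2$ divergence, an exploring round contributes at most $4\cdot8\cdot(8\alpha\delta)^2=2^{15}\alpha^4\sigma^2$.

\emph{The regret.} Let $N$ be the expected number of exploring rounds under $\mu^+$. If $N>2^{-16}\alpha^{-4}\sigma^{-2}$, the regret under $\mu^+$ is at least $N/8\ge\frac18\sigma^{-2/5}T^{4/5}$. Otherwise, the chain rule and Pinsker's inequality show that the two laws of the learner's history are within total variation $\frac12$. The two regrets then sum to at least $\alpha/2$ in each round, so one of them totals at least $\alpha T/4$.
\end{proof}

Adding unused prices extends the bound to every $m\ge2$. A finite game is a comparison game with $m=0$: let the outcome be a function of $\pi$ and take $\sigma\le1/n!$. So the $T^{2/3}$ lower bound of \cite{CLS06} applies to $m=0$. The remaining case is proved in Appendix~\ref{a:missing}.

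\begin{proposition}\label{p:one}
Some observable comparison game with $m=n=1$ has $R_T^\star\ge T^{3/4}/384$ for all $\sigma\le\frac34$ and $T\ge2$.
\end{proposition}

\section{The structure of comparison feedback}

This section contains the main technical result. We express the feedback through boxes, approximate orthants by boxes, and then describe $W$.

\subsection{From signals to boxes}

Let $\Gamma_k$ be the set of pairs $(\pi,S)$ with $S\subseteq[n]$ and $|S|=k$. Write $x_S\in D_k$ for the coordinates of $x$ in $S$. For $c\in\R^{\Gamma_k}$ and $\varphi\colon D_k\to\R$, define
\[
\Lambda_c\varphi(\pi,x)=\sum_{|S|=k}c(\pi,S)\,\varphi(x_S).
\]
Note that $\|\Lambda_c\varphi\|_1\le\|c\|_1\|\varphi\|_1$. The set $D_0$ is a single point of measure one, and $\Lambda_c=0$ if $k>n$. A box $Q=\prod_{i\le k}[b_i,b_i')$ is \emph{ordered} if $0\le b_1\le b_1'\le b_2\le\dots\le b_k'\le1$.

Fix a mode $j$, a signal $z$, an integer $0\le k\le m$, and a nondecreasing map $\theta\colon[m]\to\{0,\dots,k\}$. For a nondecreasing $u\in[0,1]^k$, put $u_0=0$ and let $h_u^\theta=h_{a,z}$, where $a=(j,(u_{\theta(1)},\dots,u_{\theta(m)}))$. By (F), and because $\rho_x(0)=0$, there is a function $H$ with
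\[
h_u^\theta(\pi,x)=H\bigl(\pi,\rho_x(u_1),\dots,\rho_x(u_k)\bigr).
\]
For $S=\{s_1<\dots<s_k\}$, set
\[
c(\pi,S)=\sum_{\e\in\{0,1\}^k}(-1)^{|\e|}H(\pi,s_1-\e_1,\dots,s_k-\e_k).
\]
Let $\cC_k$ be the finite family of vectors $c$ obtained as $j,z,\theta$ vary, and let $\cC=\bigcup_{k\le m}\cC_k$.

\begin{lemma}\label{l:box}
\begin{enumerate}
\item[(a)] Let $c\in\cC_k$ come from $(j,z,\theta)$ and let $Q$ be an ordered box. Then
\[
\Lambda_c\one_Q=\sum_{\e\in\{0,1\}^k}(-1)^{|\e|}h^\theta_{u^\e},
\]
where $u_i^\e=b_i'$ if $\e_i=0$ and $u_i^\e=b_i$ if $\e_i=1$.
\item[(b)] Every $h_{a,z}$ is a signed sum of $O(1)$ functions $\Lambda_c\one_Q$ with $c\in\cC$ and $Q$ ordered.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) At $(\pi,x)$, the right-hand side is the alternating sum of $H(\pi,\cdot)$ over the corners of the integer box $\prod_i[\rho_x(b_i),\rho_x(b_i')]$. All points of this box are nondecreasing tuples, because $Q$ is ordered. Telescoping in each coordinate turns the sum into $\sum c(\pi,\{s_1,\dots,s_k\})$ over all $s$ with $\rho_x(b_i)<s_i\le\rho_x(b_i')$ for every $i$. This condition says that $x_{s_i}\in[b_i,b_i')$, and it forces $s_1<\dots<s_k$.

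(b) We use induction on the number $k$ of distinct positive prices in $a$. Call these prices $u_1<\dots<u_k$, so that $h_{a,z}=h_u^\theta$ for some $\theta$. Apply (a) to $Q=\prod_i[u_{i-1},u_i)$. The term $\e=0$ is $h_{a,z}$. In any other term, the price $u_i$ is absent for the largest $i$ with $\e_i=1$, so the induction hypothesis applies to that term. For $k=0$ there are no other terms.
\end{proof}

\subsection{From boxes to orthants}

We use a standard fact about dyadic boxes. Up to a null set, a subinterval of $[0,1)$ is the disjoint union of its maximal dyadic subintervals, of which at most two have any given length. Taking products, a box in $[0,1)^k$ is a disjoint union of dyadic boxes, with $O((s+1)^{k-1})$ of volume $2^{-s}$ for each $s$. Summing over scales gives the following.
\begin{quote}
(D) There are $O((s+1)^k2^s)$ dyadic boxes of volume at least $2^{-s}$. Every box in $[0,1)^k$ contains $O((s+1)^k)$ disjoint ones that cover all of it except for a volume $O((s+1)^k2^{-s})$.
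\end{quote}

\begin{lemma}[Dictionary]\label{l:dict}
For $k\le m$ and every integer $L\ge1$ there is a family $\cB_k$ of $O(L^{2k}2^L)$ ordered boxes with the following property. Every set $\{u\in D_k:u\ge w\}$ contains disjoint members of $\cB_k$ that cover all of it except for a volume $O(L^{2k}2^{-L})$.
\end{lemma}
\begin{proof}
The case $k=0$ is trivial. For a strictly increasing $u$ and $i<k$, let $J_i$ be the smallest dyadic interval containing $u_i$ and $u_{i+1}$, and let $2^{-\ell_i}$ be its length. Prescribing $J_1,\dots,J_{k-1}$ means requiring, for each $i$, that $u_i$ lie in the left half of $J_i$ and $u_{i+1}$ in its right half. This defines an ordered box, which we call a \emph{cell} of type $\ell$. The cells partition $D_k$ up to a null set.

Let $|\ell|=\sum_i\ell_i$. There are at most $2^{|\ell|}$ cells of type $\ell$. Their total volume is at most $2^{-|\ell|}$, because $0<u_{i+1}-u_i<2^{-\ell_i}$ on each of them. So the cells with $|\ell|>L$ have total volume $O(L^k2^{-L})$, and we discard them.

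Identify each remaining cell with $[0,1)^k$ by rescaling its coordinates. Put into $\cB_k$ its dyadic sub-boxes of relative volume at least $2^{-(L-|\ell|)}$. These are ordered, since the cell is. By (D), type $\ell$ contributes
\[
2^{|\ell|}\cdot O(L^k2^{L-|\ell|})=O(L^k2^L)
\]
boxes. An orthant meets each cell in a box, so by (D) the volume left uncovered in the cells of type $\ell$ is at most
\[
2^{-|\ell|}\cdot O(L^k2^{-(L-|\ell|)})=O(L^k2^{-L}).
\]
There are $O(L^{k-1})$ remaining types.
\end{proof}

The boxes chosen for an orthant depend measurably on $w$, so we can integrate. Suppose that $f=\sum_{c\in\cC}\Lambda_c\varphi_c$, where each $\varphi_c$ is an orthant mixture of weight at most $B$. Then there are coefficients with $|\omega(c,Q)|\le B$ such that
\begin{equation}\label{e:approx}
\Bigl\|f-\sum_{k\le m}\sum_{c\in\cC_k}\sum_{Q\in\cB_k}\omega(c,Q)\,\Lambda_c\one_Q\Bigr\|_1=O(BL^{2m}2^{-L}).
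\end{equation}

\subsection{The structure theorem}

It remains to show that every orthant mixture in $W$ has this form. We need two ingredients. The first decomposes a function on $D_l$ according to the variables it involves. For $E\subseteq S\subseteq[l]$ and $u\in D_{|S|}$, with $u_0=0$, define $y^{S,E}(u)\in D_l$ and an operator $\partial_S$ by
\[
y^{S,E}(u)_i=u_{|S\cap[i]|-\ind{i\in E}},\qquad
\partial_S\varphi(u)=\sum_{E\subseteq S}(-1)^{|E|}\varphi\bigl(y^{S,E}(u)\bigr).
\]
For instance, when $l=2$,
\[
\partial_{\{1,2\}}\varphi(u)=\varphi(u_1,u_2)-\varphi(0,u_2)-\varphi(u_1,u_1)+\varphi(0,u_1).
\]
For $f$ on $\Omega$ and $u\in D_k$, let $\partial^kf(u)\in\R^{\Gamma_k}$ be the vector with entries $\partial_S[f(\pi,\cdot)](u)$.

For $c\in\cC_l$ and $I\subseteq[l]$, define $c^I\in\R^{\Gamma_{|I|}}$ as follows. The entry $c^I(\pi,S)$ is the sum of $c(\pi,S')$ over the sets $S'$ of size $l$ whose elements in positions $I$ form $S$. By construction,
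\begin{equation}\label{e:marg}
\Lambda_{c^I}\psi=\Lambda_c\bigl[u\mapsto\psi(u_I)\bigr].
\end{equation}
Let $W_k\subseteq\R^{\Gamma_k}$ be the span of all the $c^I$ with $c\in\cC$ and $|I|=k$.

\begin{lemma}\label{l:inversion}
\begin{enumerate}
\item[(a)] Every $\varphi\colon D_l\to\R$ satisfies $\varphi(x)=\sum_{S\subseteq[l]}\partial_S\varphi(x_S)$.
\item[(b)] For $c\in\cC_l$, $\varphi\colon D_l\to\R$, and $u\in D_k$, we have
\[
\partial^k(\Lambda_c\varphi)(u)=\sum_{I\subseteq[l],\,|I|=k}\partial_I\varphi(u)\,c^I\in W_k.
\]
\end{enumerate}
\end{lemma}
\begin{proof}
(a) We use induction on $l$, the case $l=0$ being trivial. Let $S\subseteq[l-1]$ have size $k$, put $u=x_S$, and let $y^E$ be the first $l-1$ coordinates of $y^{S,E}(u)$. Then
\begin{align*}
\partial_S\varphi(u)&=\sum_{E\subseteq S}(-1)^{|E|}\varphi(y^E,u_k),\\
\partial_{S\cup\{l\}}\varphi(u,x_l)&=\sum_{E\subseteq S}(-1)^{|E|}\bigl(\varphi(y^E,x_l)-\varphi(y^E,u_k)\bigr).
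\end{align*}
These two terms add up to $\partial_S[\varphi(\cdot,x_l)](x_S)$. Now apply the induction hypothesis to $\varphi(\cdot,x_l)$, on the tuples with entries at most $x_l$.

(b) Apply $\partial_S$ to the function $x\mapsto\varphi(x_{S'})$. If some $i\in S$ is not in $S'$, then toggling $i$ in $E$ changes only coordinate $i$ of $y^{S,E}(u)$, so the terms cancel in pairs. If $S$ occupies the positions $I$ of $S'$, then the coordinates in $S'$ of $y^{S,E}(u)$ form $y^{I,E'}(u)$, where $E'$ is the set of positions of $E$ in $S'$. So the result is $\partial_I\varphi(u)$. Multiply by $c(\pi,S')$ and sum over $S'$.
\end{proof}

The second ingredient lets us imitate ties. No probability measure on pairs $x_1<x_2$ has equal marginals, but the signed measure $\delta_{(1,2)}+\delta_{(2,3)}-\delta_{(1,3)}$ does. Appendix~\ref{a:spread} extends this to all dimensions.

\begin{lemma}\label{l:spread}
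For every $n$ there are an integer $N$ and signed measures $\kappa_0,\dots,\kappa_n$ of total mass one with two properties. First, $\kappa_l$ is supported on the strictly increasing $l$-tuples from $[N]$. Second, the marginal of $\kappa_l$ on any $k$ coordinates is $\kappa_k$.
\end{lemma}

\begin{theorem}[Structure theorem]\label{t:structure}
Let $f\colon\Omega\to\R$ be an orthant mixture of weight at most $B$. The following are equivalent.
\begin{enumerate}
\item[(i)] $f\in W$.
\item[(ii)] $\partial^kf(u)\in W_k$ for all $0\le k\le n$ and all $u\in D_k$.
\item[(iii)] $f=\sum_{c\in\cC}\Lambda_c\varphi_c$, where each $\varphi_c$ is an orthant mixture of weight at most $CB$.
\end{enumerate}
\end{theorem}
\begin{proof}
\emph{(i) implies (ii).} Fix $u\in D_k$ and let $X=\{0,u_1,\dots,u_k\}$. Write $X_l=D_l\cap X^l$, and let $\Omega_X$ be the finite set of pairs $(\pi,y)$ with $y\in X_n$. Let $U$ be the space of functions on $\Omega_X$ of the form $\sum_{c\in\cC}\Lambda_c\varphi_c$, where $\varphi_c$ is an arbitrary function on $X_l$ for $c\in\cC_l$. The vector $\partial^kf(u)$ depends only on the values of $f$ on $\Omega_X$. By Lemma~\ref{l:inversion}(b), it is therefore enough to show that $f|_{\Omega_X}\in U$.

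Let $\eta>0$ be smaller than every gap in $X\cup\{1\}$. For each $\xi\in X$, divide $[\xi,\xi+\eta)$ into $N$ equal intervals. We define a signed measure $K_y$ on $D_l$ for each $y\in X_l$ with $l\le n$. If the value $\xi$ occurs $i$ times in $y$, take $\kappa_i$ and replace each of its atoms $(s_1,\dots,s_i)$ by the uniform distribution on the product of the intervals numbered $s_1,\dots,s_i$ at $\xi$. Then let $K_y$ be the product of these measures over $\xi$, in increasing order. It has the following properties.
\begin{itemize}
\item $K_y$ has a bounded density and is supported on $\{x\in D_l:y\le x\le y+\eta\}$.
\item $K_y$ has mass one, and its total variation does not depend on $\eta$.
\item The marginal of $K_y$ on the coordinates $S$ is $K_{y_S}$, by Lemma~\ref{l:spread}.
\end{itemize}

For $g\in L^1(\Omega)$ and $(\pi,y)\in\Omega_X$, put $P_\eta g(\pi,y)=\int g(\pi,x)\,dK_y(x)$. By the first property, $P_\eta$ is a continuous map from $L^1(\Omega)$ to $\R^{\Omega_X}$. By the third,
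\[
P_\eta(\Lambda_c\one_Q)(\pi,y)=\sum_Sc(\pi,S)\,K_{y_S}(Q),
\]
which belongs to $U$. By Lemma~\ref{l:box}(b), $P_\eta$ maps every $h_{a,z}$ into $U$. As $U$ is finite-dimensional, it is closed, and so $P_\eta f\in U$.

By dominated convergence, an orthant mixture is continuous from above: $f(\pi,x)\to f(\pi,y)$ as $x\to y$ with $x\ge y$. The first two properties then give $P_\eta f\to f|_{\Omega_X}$ as $\eta\to0$. Hence $f|_{\Omega_X}\in U$.

\emph{(ii) implies (iii).} Choose a basis of each $W_k$ among the vectors $c^I$, and expand
\[
\partial^kf(u)=\sum_{(c,I)}\psi_{c,I}(u)\,c^I
\]
in this basis. Each $\psi_{c,I}$ is a linear combination of the functions $u\mapsto f(\pi,y^{S,E}(u))$, with coefficients that depend only on the game. Every coordinate of $y^{S,E}(u)$ is either $0$ or a coordinate of $u$. So $\ind{y^{S,E}(u)\ge w}$ is either identically zero or an orthant indicator in $u$. It follows that $\psi_{c,I}$ is an orthant mixture of weight $O(B)$. By Lemma~\ref{l:inversion}(a),
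\[
f(\pi,x)=\sum_k\sum_{|S|=k}\bigl(\partial^kf(x_S)\bigr)_{(\pi,S)}=\sum_{(c,I)}\Lambda_{c^I}\psi_{c,I}(\pi,x).
\]
Now \eqref{e:marg} gives (iii), since $u\mapsto\psi_{c,I}(u_I)$ is also an orthant mixture of weight $O(B)$.

\emph{(iii) implies (i).} Let $L\to\infty$ in \eqref{e:approx} and use Lemma~\ref{l:box}(a).
\end{proof}

Condition (ii) is a practical test. For example, in bilateral trade with a single price we have $m=1$, so $W_2=\{0\}$. When the seller has the lower valuation, the gain from trade is $r_p=(x_2-x_1)\ind{x_1<p\le x_2}$. For $0<u_1<p\le u_2<p'$ we find $\partial_{\{1,2\}}(r_p-r_{p'})(u)=-u_1\ne0$. So the regret is linear, under any comparison feedback, as soon as two different positive prices are essential. This explains the single-price lower bounds of \cite{CCCFL21,source}.

\section{A $T^{4/5}$ upper bound: any number of prices}

\subsection{The algorithm}

Let $G$ be a finite set of actions and fix $a_0\in G$. A \emph{$(K,M,\beta)$-scheme} consists of a list of action-signal pairs $(e_i,z_i)_{i\in[K]}$, possibly with repetitions, and of vectors $w_a\in\R^K$ such that, for all $a\in G$,
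\[
\|w_a\|_2^2\le M,\qquad\Bigl\|r_a-r_{a_0}-\sum_{i\le K}w_a(i)\,h_{e_i,z_i}\Bigr\|_1\le\beta .
\]

\begin{center}
\fbox{\parbox{0.92\textwidth}{\textbf{Learning algorithm: Box-Exp3.} The input is a scheme, $\eta>0$, and $\gamma\in(0,1]$. Let $q_1$ be uniform on $G$. In round $t$:
\begin{enumerate}
\item With probability $1-\gamma$, play an action drawn from $q_t$ and set $\hat r_t=0$.
\item Otherwise, draw $i$ uniformly from $[K]$, play $e_i$, and set $\hat r_t(a)=\frac K\gamma w_a(i)\ind{Z_t=z_i}$ for every $a\in G$.
\item Let $y_t(a)$ be $\eta\hat r_t(a)$ clipped to $[-1,1]$, and set $q_{t+1}(a)\propto q_t(a)e^{y_t(a)}$.
\end{enumerate}}}
\end{center}

\begin{lemma}\label{l:alg}
If $G$ satisfies \eqref{e:net} and has a $(K,M,\beta)$-scheme with $M\ge1$, then
\[
R_T^\star\le5\bigl(KM\ln(2|G|)\bigr)^{1/3}T^{2/3}+(2\beta+\delta)T/\sigma .
\]
\end{lemma}
\begin{proof}
Since $e^y\le1+y+y^2$ for $|y|\le1$, the usual analysis of exponential weights gives, for every $a\in G$,
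\[
\sum_t\Bigl(y_t(a)-\sum_bq_t(b)y_t(b)\Bigr)\le\ln|G|+\sum_t\sum_bq_t(b)y_t(b)^2 .
\]
Clipping a number $s$ does not increase $|s|$ and changes $s$ by at most $s^2$. Therefore
\[
\sum_t\Bigl(\hat r_t(a)-\sum_bq_t(b)\hat r_t(b)\Bigr)\le\frac{\ln|G|}\eta+\eta\sum_t\Bigl(\hat r_t(a)^2+2\sum_bq_t(b)\hat r_t(b)^2\Bigr).
\]
Condition on the past and on $\mu_t$. The second moment of $\hat r_t(b)$ is at most $KM/\gamma$. Its mean is $\sum_iw_b(i)\ip{\mu_t,h_{e_i,z_i}}$, which is within $\beta/\sigma$ of $\ip{\mu_t,r_b-r_{a_0}}$. The learner's expected reward is at least $\sum_bq_t(b)\ip{\mu_t,r_b}-\gamma$. So the regret against any $a\in G$ is at most
\[
\frac{\ln|G|}\eta+\frac{3\eta KMT}\gamma+\gamma T+\frac{2\beta T}\sigma .
\]
The expected total reward of any fixed action $a$ is $T\ip{\bar\mu,r_a}$, where $\bar\mu=\frac1T\sum_t\E\mu_t\in\cD$. By \eqref{e:net}, comparing with all actions adds at most $\delta T/\sigma$.

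Finally, let $\Xi=KM\ln(2|G|)$, and choose $\gamma=(\Xi/T)^{1/3}$ and $\eta=\sqrt{\gamma\ln(2|G|)/(KMT)}$. If $\gamma>1$, the claimed bound exceeds $T$ and there is nothing to prove.
\end{proof}

\subsection{Proof of the gap theorem}

We first treat the games that have bounded unbiased estimators. Call a game \emph{exactly observable with bound $B$} if, for all essential $a,b$, we have $r_a-r_b=\int h_{e,z}\,d\lambda(e,z)$ almost everywhere, for a signed measure $\lambda$ of total variation at most $B$.

\begin{theorem}\label{t:exact}
An exactly observable comparison game has $R_T^\star=\tO(\sigma^{-1/4}T^{3/4})$. The hidden constant depends only on the game and on $B$.
\end{theorem}
\begin{proof}
We may assume $\sigma T\ge1$, as otherwise the bound exceeds $T$. Let $\delta=\sigma^{3/4}T^{-1/4}$ and $L=\lceil\log_2(1/\delta)\rceil=O(\log T)$, and take $G$ from Lemma~\ref{l:essential}.

By Lemma~\ref{l:box}(b) and (D), every $h_{e,z}$ is within $O(L^m\delta)$ in $L^1$ of a signed sum of $O(L^m)$ functions $\Lambda_c\one_Q$, with $Q$ an ordered dyadic box of volume at least $2^{-L}$. There are $O(L^m/\delta)$ such pairs $(c,Q)$ in all. For each of them, put in the list the at most $2^m$ action-signal pairs given by Lemma~\ref{l:box}(a).

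Integrating these approximations against the measure $\lambda$ of $r_a-r_{a_0}$ gives weights with $\|w_a\|_1=O(BL^m)$. We obtain a scheme with $K=\tO(1/\delta)$, $M=\tO(1)$, and $\beta=\tO(\delta)$. Lemma~\ref{l:alg} gives regret $\tO(\delta^{-1/3}T^{2/3}+\delta T/\sigma)$, as required.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:main}]
The first part is Theorem~\ref{t:linear}. Suppose that the game is observable. For essential $a,b$, the function $r_a-r_b$ is in $W$ and is an orthant mixture of weight at most $2C_0$. So it has the form (iii) of Theorem~\ref{t:structure}, with weights bounded in terms of the game only.

\emph{No prices.} There are finitely many actions, and $W$ is the span of finitely many functions $h_{e,z}$. Apply Lemma~\ref{l:alg} to the set of all essential actions, with $K,M=O(1)$ and $\beta=\delta=0$.

\emph{One price.} Only $\cC_0$ and $\cC_1$ occur in (iii), and an orthant in $D_0$ or $D_1$ is itself an ordered box. By Lemma~\ref{l:box}(a), the game is exactly observable with bound $O(1)$. Apply Theorem~\ref{t:exact}.

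\emph{Two or more prices.} We may assume $\sigma^2T\ge1$. Let $\delta=\sigma^{3/5}T^{-1/5}$ and $L=\lceil\log_2(1/\delta)\rceil=O(\log T)$, and take $G$ from Lemma~\ref{l:essential}. The list has one entry for each triple $(c,Q,\e)$ with $c\in\cC_k$, $Q\in\cB_k$, and $\e\in\{0,1\}^k$. This entry is the action-signal pair of the term $h^\theta_{u^\e}$ in Lemma~\ref{l:box}(a). Its weight in $w_a$ is $(-1)^{|\e|}\omega(c,Q)$, where $\omega$ comes from \eqref{e:approx} applied to $r_a-r_{a_0}$.

All weights are $O(1)$, so we have a scheme with $K=\tO(1/\delta)$, $M=O(K)$, and $\beta=\tO(\delta)$. By Lemma~\ref{l:alg},
\[
R_T^\star=\tO\bigl(\delta^{-2/3}T^{2/3}+\delta T/\sigma\bigr)=\tO\bigl(\sigma^{-2/5}T^{4/5}\bigr).\qedhere
\]
\end{proof}

\subsection{Consequences and scope}\label{s:scope}

\paragraph{Two-sided markets.} Consider $n$ agents, each a unit seller or a unit buyer, whose valuations may be arbitrarily correlated. The learner offers each agent a price, with no seller's price above any buyer's price. A fixed rule looks at the set of agents who accept and selects equally many sellers and buyers among them to trade. The learner sees who trades. The reward is the sum of the agents' utilities, with or without the platform's profit, divided by $n$.

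\begin{corollary}\label{c:market}
For every fixed $n$ and every such rule, $R_T^\star=\tO(\sigma^{-1/4}T^{3/4})$.
\end{corollary}
\begin{proof}
This is a comparison game with one mode for each admissible ordering of the prices. The profit is a bounded function of the action and the signal. The utility of buyer $i$ at prices $p$ is
\[
\int_{p_i}^1\ind{i\text{ trades at prices }(u,p_{-i})}\,du .
\]
Indeed, for $p_i\le u\le v_i$ the set of accepting agents is the same as at $p$, and for $u>v_i$ the buyer declines. A seller's utility is the analogous integral over $[0,p_i]$. All these price vectors are admissible, so the game is exactly observable. Apply Theorem~\ref{t:exact}.
\end{proof}

\paragraph{Revealed valuations.} Suppose that each signal $z$ comes with the exact values $v_i$ for $i$ in a set $I(z)$. This models announced winning bids and censored demand. Build a comparison game with the same rewards and $n$ extra prices $y_1,\dots,y_n$, whose signal consists of $z$ and the bits $\ind{v_i<y_i}$ for $i\in I(z)$.

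The original learner can simulate the new game. Conversely, two densities with the same signal laws in the new game have the same feedback laws in the original one, because distribution functions determine measures. Theorems~\ref{t:main} and~\ref{t:linear} therefore show that the original regret is also either linear or $\tO(\sigma^{-2/5}T^{4/5})$.

\paragraph{Beyond comparisons.} In the \emph{public project game} with $n\ge2$ agents, the learner has three kinds of action. It can run a survey at any $p\in[0,1]^n$, earning nothing and seeing all the bits $\ind{v_i<p_i}$. It can build, earning $\ind{\sum_iv_i\ge n/2}$. Or it can abstain, earning $\ind{\sum_iv_i<n/2}$. The last two actions give no feedback. Conditions (F) and (R1) hold, so the next result, proved in Appendix~\ref{a:missing}, shows that (R2) cannot be dropped.

\begin{proposition}\label{p:sum}
For fixed $\sigma\le\frac12$, the public project game has
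\[
R_T^\star=\Omega\bigl(T^{1-\frac1{2n+1}}\bigr)\qquad\text{and}\qquad R_T^\star=O\bigl(T^{1-\frac1{2n+3}}\bigr).
\]
\end{proposition}

\section{Conclusions and open problems}

The dichotomy of finite partial monitoring extends to comparison games against a smoothed adversary, with $4/5$ in place of $2/3$. The rate $T^{3/4}$ of bilateral trade is the worst possible when bounded unbiased estimators exist. Slower rates arise when learning requires resolving near-ties, and they never exceed $T^{4/5}$, however many agents there are.

Our theorem does not give the exact rate of each observable game, which also depends on the cost of exploring. Which exponents below $4/5$ occur? Our constants and logarithmic powers grow quickly with $n$ and $m$, and we have not addressed the complexity of finding the essential actions. Finally, the proof of Theorem~\ref{t:linear} uses the convexity of $\cD$, so the case of independent valuations remains open.

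\appendix

\section{Signed measures with equal marginals}\label{a:spread}

\begin{proof}[Proof of Lemma~\ref{l:spread}]
We construct a finitely supported signed measure $\kappa$ of mass one, on strictly increasing $n$-tuples of positive reals, whose marginal $\kappa_S$ on the coordinates $S$ depends only on $|S|$. Relabeling the numbers used by $1,\dots,N$ in increasing order then proves the lemma, with $\kappa_l$ the common marginal of order $l$.

Start from any point mass. Let $k\ge1$ and suppose that the marginals of each order below $k$ already agree. Fix $S=\{s_1<\dots<s_k\}$ and let $\nu=\kappa_{[k]}-\kappa_S$. Every marginal of $\nu$ on fewer than $k$ coordinates is zero, including its total mass.

Put $x_0=0$, and choose $\eta>0$ smaller than every gap $x_i-x_{i-1}$ of every tuple $x$ in the support of $\nu$. For such $x$ define
\[
\omega_x=\bigotimes_{i=1}^k\bigl(\delta_{x_i}-\delta_{x_{i-1}+\eta}\bigr),
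\]
where $\delta_y$ is the point mass at $y$. Expand the product. Each term other than $\delta_x$ is independent of $x_i$, where $i$ is the last factor in which the second summand was chosen. Such a term vanishes when summed against $\nu$. Hence $\sum_x\nu(x)\,\omega_x=\nu$.

Extend $\omega_x$ to a measure $\tilde\omega_x$ on $n$-tuples by placing its coordinates in positions $s_1,\dots,s_k$. For $0\le i\le k$, fill the positions between $s_i$ and $s_{i+1}$ with fixed increasing numbers in $(x_i,x_i+\eta)$, where $s_0=0$ and $s_{k+1}=n+1$. All the resulting tuples are positive and strictly increasing. The marginal of $\tilde\omega_x$ on $S$ is $\omega_x$. Its marginal on any set not containing $S$ is zero, because each factor of $\omega_x$ has mass zero.

Adding $\sum_x\nu(x)\,\tilde\omega_x$ to $\kappa$ therefore makes $\kappa_S$ equal to $\kappa_{[k]}$, and it changes no other marginal of order at most $k$. Doing this for every $S$ of size $k$ completes the induction step.
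\end{proof}

\section{Missing proofs}\label{a:missing}

\begin{proof}[Proof of Proposition~\ref{p:one}]
We combine the equal-revenue construction of \cite{KL03} with the costly exploration of \cite{source}. In mode \emph{survey} the learner earns $0$ and sees $\ind{v\ge p}$. In mode \emph{sell} it earns $p\,\ind{v\ge p}$ and sees nothing. The survey signals span a dense subspace of $L^1$, so the game is observable.

Under $\mu_0$, let $\Pr(v\ge p)$ be $1-p$ on $[0,\frac12]$, $\frac1{4p}$ on $[\frac12,\frac34]$, and $\frac43(1-p)$ on $[\frac34,1]$. The optimal reward is $\frac14$. Let $K=\lceil T^{1/4}\rceil\ge2$ and $\e=\frac1{8K}$. Split $[\frac12,\frac34)$ into intervals $J_1,\dots,J_K$ of length $2\e$. Define $\mu_k$ by adding to $\Pr(v\ge p)$ the symmetric tent of height $\e/3$ supported on $J_k$. All these densities take values in $[\frac19,\frac43]$. Under $\mu_k$, every action other than selling at a price in $J_k$ has regret at least $\e/6$.

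Let $N_k$ be the expected number of surveys in $J_k$ under $\mu_0$. If $\sum_kN_k>16K^3$, the regret under $\mu_0$ exceeds $4K^3\ge4T^{3/4}$. So assume $\sum_kN_k\le16K^3$.

On $J_k$ the acceptance probabilities lie in $[\frac13,\frac12]$. Hence the KL divergence from the history under $\mu_0$ to the history under $\mu_k$ is at most $\frac92(\e/3)^2N_k=\e^2N_k/2$. By the inequalities of Pinsker and Jensen, the total variation distance, averaged over $k$, is at most $\frac\e2\sqrt{16K^2}=\frac14$. Averaged over $k$, the expected fraction of rounds spent selling in $J_k$ under $\mu_k$ is then at most $\frac1K+\frac14\le\frac34$. So some $\mu_k$ causes regret at least $\e T/24\ge T^{3/4}/384$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{p:sum}]
\emph{Upper bound.} Up to volume $O(\delta)$, the set $\{\sum_iv_i\ge n/2\}$ is a union of grid cubes of side $\delta$. The indicator of a cube is a signed sum of $2^n$ signal functions $\ind{v_i<p_i\text{ for all }i}$, and the constant $1$ is one of these functions. So $G=\{\text{build},\text{abstain}\}$ has a scheme with $K,M=O(\delta^{-n})$ and $\beta=O(\delta)$. The set $G$ always contains an optimal action, and the proof of Lemma~\ref{l:alg} does not use (R2). That lemma gives regret $O(\delta^{-2n/3}T^{2/3}+\delta T)$. Take $\delta$ of order $T^{-1/(2n+3)}$.

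\emph{Lower bound.} Let $\chi\ge0$ be smooth, supported in $[\frac14,\frac34]^n$, and positive at the center of the cube. Let $\psi$ be smooth and compactly supported, with $\psi^{(n-1)}(0)=1$. For small $\delta$, put
\[
F(v)=\delta^n\chi(v)\,\psi\Bigl(\frac{\sum_iv_i-n/2}\delta\Bigr),\qquad g=\frac{\partial^nF}{\partial v_1\cdots\partial v_n}.
\]
Then $\int g=0$ and $g$ is bounded uniformly in $\delta$. Rescaling $\chi$, we may assume $|g|\le1$, so that $\mu^\pm=1\pm g\in\cD$.

Integrating first in $v_1$ gives
\[
\int_{\sum_iv_i\ge n/2}g=-\delta\int\chi\Bigl(\frac n2-\sum_{i\ge2}v_i,\ v_2,\dots,v_n\Bigr)dv_2\cdots dv_n+O(\delta^2).
\]
So $\mu^+$ and $\mu^-$ favor opposite decisions, and any action other than the favored one has regret $\Omega(\delta)$. A survey has regret at least $\frac12$.

For a survey at $p$, each signal probability differs from its value under the uniform distribution by $\pm F(p)=O(\delta^n)$. This difference vanishes unless $p\in[\frac14,\frac34]^n$, in which case the value under the uniform distribution is at least $4^{-n}$. So each survey contributes $O(\delta^{2n})$ to the KL divergence. As in the last step of Theorem~\ref{t:lower}, the regret is $\Omega(\min\{\delta T,\delta^{-2n}\})$. Take $\delta=T^{-1/(2n+1)}$.
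\end{proof}

\end{document}
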